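# Contractive Average Iterations via a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit neural network is usable only if its defining equation has exactly one solution and some iteration finds it. The main theorem of Jafarpour, Davydov, Proskurnikov and Bullo (2021) supplies both guarantees in an arbitrary norm. It says that a differentiable Lipschitz map has one-sided Lipschitz constant below one precisely when its small-step averages with the identity are contractions, and it gives an explicit contraction factor. The earlier proofs known to us expand a matrix inverse or a matrix exponential in a power series.

This paper proves the theorem, with all of its constants, by applying the triangle inequality to one quadratic matrix identity. The proof (i) starts from the definition of the matrix measure, (ii) uses no matrix inverse, exponential, series or integral, and (iii) yields a larger range of step sizes. A variant without Jacobians extends the theorem to non-differentiable maps on Banach spaces.

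## 1 Introduction

Implicit networks [Bai et al., 2019, El Ghaoui et al., 2021] obtain their hidden state from an equation $x=\mathsf F(x)$. Banach's theorem settles this equation when $\mathsf F$ is a contraction, but that requirement is restrictive. The map $\mathsf F(x)=-9x$, for instance, is far from contractive, yet a suitable average of it with the identity is a contraction.

In a Euclidean norm, expanding a square shows that averaging succeeds for every Lipschitz map whose one-sided Lipschitz constant is below one [Ryu and Boyd, 2016]. A general norm offers no such expansion. Jafarpour et al. [2021, Theorem 1] showed that the conclusion holds nevertheless, and made it the starting point of their theory of non-Euclidean implicit networks. Our purpose is to give a simpler proof of that theorem.

### Related works

**Average iterations in arbitrary norms.** The original proof applies the product property of matrix measures [Desoer and Haneda, 1972] to a Neumann series. Bullo et al. [2021, Theorem 8] restate the result for vector fields and ask about a nonsmooth version. The shortest later argument that we know is due to Davydov et al. [2024, Lemma 19(i)]. It uses the matrix exponential, and it covers nonsmooth maps on $\mathbb R^n$ through Rademacher's theorem.

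**Accretive operators.** Liu [1997] and Sastry and Babu [2000] prove convergence of average iterations for Lipschitz strongly pseudocontractive maps on Banach spaces. The idea of treating an explicit step as an implicit step with a second-order error belongs to that literature, and it underlies our arguments too. A factor of the same shape as ours, with a cubic error term, is stated without proof for the extra-gradient method in [Bullo et al., 2021, Theorem 11].

### Contributions

First, we derive the whole theorem from the inequality
$$(1-\mu(A))\,\|I_n+A\|\le\|I_n-A^2\|,$$
which we prove in three lines from the definition of the matrix measure $\mu$. This inequality also follows from the product property, so what we contribute is the shorter route to the theorem. Second, we remove the assumptions of differentiability and finite dimension. Finally, we compare our proof with the earlier ones. The complete proof of the main theorem consists of Appendices A and B.1.

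## 2 Review material

**Matrix measures.** We write $\|\cdot\|$ both for a norm on $\mathbb R^n$ and for the operator norm it induces. The measure of $A\in\mathbb R^{n\times n}$ is
$$\mu(A)=\lim_{h\to0^+}\frac{\|I_n+hA\|-1}{h}.$$
The limit exists because the norm is convex. Changing the variable $h$ shows that $\mu(\alpha A)=\alpha\mu(A)$ for $\alpha>0$ and that $\mu(A-I_n)=\mu(A)-1$. For the second rule, write $I_n+h(A-I_n)=(1-h)\big(I_n+\frac h{1-h}A\big)$. We need no other property of $\mu$.

**Lipschitz maps.** The least Lipschitz constant of a map $\mathsf F$ is denoted by $\operatorname{Lip}(\mathsf F)$. If $\mathsf F:\mathbb R^n\to\mathbb R^n$ is differentiable, the mean value inequality gives $\operatorname{Lip}(\mathsf F)=\sup_x\|D\mathsf F(x)\|$.

**One-sided Lipschitz maps.** Replacing the norm of the Jacobian by its measure defines the one-sided Lipschitz constant $\operatorname{osL}(\mathsf F)=\sup_x\mu(D\mathsf F(x))$.

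## 3 Average iterations and one-sided Lipschitz constants

Let $\mathsf I$ be the identity map. For $\alpha>0$, the *average map* $\mathsf F_\alpha=(1-\alpha)\mathsf I+\alpha\mathsf F$ has the same fixed points as $\mathsf F$. Its Jacobian is $I_n+A$, with $A=\alpha(D\mathsf F(x)-I_n)$. A bound on $\operatorname{osL}(\mathsf F)$ controls $\|I_n+hA\|$ as $h\to0^+$, whereas contractivity concerns $h=1$. The two are linked by the identity
$$(1+h)(I_n+A)=(I_n+hA)(I_n+A)+h(I_n-A^2).\tag{1}$$
Taking norms in (1) leads to the following result.

**Theorem 1 (Contractivity of the average map).** *Fix a norm on $\mathbb R^n$, a differentiable map $\mathsf F:\mathbb R^n\to\mathbb R^n$ with $\operatorname{Lip}(\mathsf F)\le\ell$, and a number $c>0$. Put*
$$L=1+\ell,\qquad \kappa=\frac Lc,\qquad \bar\alpha=\frac{c}{L(L+c)}=\frac1{c\kappa(\kappa+1)},$$
*and, for $0<\alpha<\bar\alpha$,*
$$\gamma(\alpha)=\Big(1+\alpha c-\frac{\alpha^2L^2}{1-\alpha L}\Big)^{-1}.$$
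*These two conditions are equivalent:*

- *(i) $\operatorname{osL}(\mathsf F)\le1-c$;*
- *(ii) $\operatorname{Lip}(\mathsf F_\alpha)\le\gamma(\alpha)$ for all $0<\alpha<\bar\alpha$.*

*When they hold,*

- *(iii) $\mathsf F$ has exactly one fixed point;*
- *(iv) for $0<\alpha<\bar\alpha$, the map $\mathsf F_\alpha$ is a contraction with factor $\gamma(\alpha)<1$;*
- *(v) the minimizer and the minimum of $\gamma$ are*
$$\alpha^*=\frac1{c\kappa}\Big(1-\frac1{\sqrt{1+1/\kappa}}\Big)=\frac1c\Big(\frac1{2\kappa^2}-\frac3{8\kappa^3}+\mathcal O(\kappa^{-4})\Big),$$
$$\gamma(\alpha^*)=\frac1{1+\big(\sqrt{1+1/\kappa}-1\big)^2}=1-\frac1{4\kappa^2}+\frac1{8\kappa^3}+\mathcal O(\kappa^{-4});$$
- *(vi) for every $\alpha>0$,*
$$\operatorname{Lip}(\mathsf F_\alpha)\le\frac{1+\alpha^2L^2}{1+\alpha c}.$$

Statements (i)–(v) are Theorem 1 of Jafarpour et al. [2021], whose condition number corresponds to $\ell=\operatorname{Lip}(\mathsf F)$ and $c=1-\operatorname{osL}(\mathsf F)$. Statement (vi) is the estimate that our proof produces. It extends the range of contractive step sizes from $\alpha<1/(c\kappa(\kappa+1))$ to $\alpha<1/(c\kappa^2)$.

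We have corrected the printed statement in three places.

1. The original has "$<$" in (i) and "$=$" in (ii), while its proof works with "$\le$" in both. Strict inequality cannot follow from (ii), as $\mathsf F=(1-c)\mathsf I$ shows.
2. The range in (iv) is printed as $\alpha<1/(\kappa(\kappa+1))$. Ours is the range used in the original proof and in [Bullo et al., 2021, Theorem 8], and it contains the printed one when $c\le1$. For $c>1$ the printed range can fail: $\mathsf F(x)=-9x$ has $\kappa=1$ and $\mathsf F_{1/4}(x)=-\frac32x$.
3. The closed form of $\alpha^*$ is printed with the prefactor $\kappa/c$. The prefactor $1/(c\kappa)$ is the one that agrees with the printed expansion.

### 3.1 Non-differentiable maps on Banach spaces

The following extension is not needed for Theorem 1. Call a linear functional $\varphi$ *norming* for a vector $v$ if $\|\varphi\|\le1$ and $\varphi(v)=\|v\|$.

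**Theorem 2 (Contractivity without Jacobians).** *Let $X\ne\{0\}$ be a real Banach space, let $\mathsf F:X\to X$ satisfy $\operatorname{Lip}(\mathsf F)\le\ell$, and let $c>0$. Then Theorem 1 remains true with (i) replaced by*

- *(i′) for all $x,y\in X$, some norming functional $\varphi$ for $x-y$ satisfies $\varphi(\mathsf F(x)-\mathsf F(y))\le(1-c)\|x-y\|$.*

*Under (i′) we also have*
$$\operatorname{Lip}(\mathsf F_\alpha)\le e^{-\alpha c}+\tfrac12\alpha^2L^2\qquad\text{for all }\alpha>0.\tag{2}$$
*In (vi) and (2), $L$ may be replaced by $\operatorname{Lip}(\mathsf F-\mathsf I)$.*

Condition (i′) is the usual condition of strong pseudocontractivity. For differentiable Lipschitz maps on $\mathbb R^n$ it agrees with (i), since each is equivalent to (ii).

## 4 Theoretical comparisons

**Proof by Neumann series.** Jafarpour et al. [2021] integrate the Jacobian of $\mathsf F_\alpha$ along a segment and expand the inverse of the resulting matrix. They bound this inverse from below using the product property and the subadditivity of $\mu$, applied to both the integral and the series. They then sum the tail and convert back to an upper bound. Identity (1) replaces all of these steps.

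**Proof by matrix exponential.** In our notation, Davydov et al. [2024] obtain
$$\operatorname{Lip}(\mathsf F_\alpha)\le e^{-\alpha c}+e^{\alpha L}-1-\alpha L.$$
Their passage from infinitesimal to finite steps is carried by Dahlquist's inequality $\|e^A\|\le e^{\mu(A)}$. This is a quoted result, usually proved by a differential inequality or a product limit. They also estimate the tail of the exponential series, and reaching (ii) from their bound would require a further comparison of a transcendental function with $\gamma$.

In our proof, the passage to finite steps is one triangle inequality and the comparison with $\gamma$ is one line. Their optimized bound is sharper than (vi) for large $\kappa$. Estimate (2) is sharper still, because $\frac12t^2<e^t-1-t$ for $t>0$.

**Proofs for accretive operators.** The estimates of Liu [1997] and Sastry and Babu [2000] concern the distance from an iterate to a given fixed point. Existence is a separate matter in that approach, classically settled through differential equations [Deimling, 1974]. Here we bound the Lipschitz constant of $\mathsf F_\alpha$ itself, as (ii) demands, and existence follows from Banach's theorem. Those works allow convex subsets as domains, whereas Theorem 2 uses the whole space.

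## 5 Conclusion

The fixed-point theorem behind non-Euclidean implicit networks follows, with its exact constants, from a difference of squares and the definition of the matrix measure. With norming functionals in place of Jacobians, the same reasoning applies to Lipschitz maps on any real Banach space.

## References

S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. In *Advances in Neural Information Processing Systems*, 2019.

F. Bullo, P. Cisneros-Velarde, A. Davydov, and S. Jafarpour. From contraction theory to fixed point algorithms on Riemannian and non-Euclidean spaces. In *IEEE Conference on Decision and Control*, 2021. arXiv:2110.03623.

A. Davydov, S. Jafarpour, A. V. Proskurnikov, and F. Bullo. Non-Euclidean monotone operator theory and applications. *Journal of Machine Learning Research*, 25, 2024. arXiv:2303.11273.

K. Deimling. Zeros of accretive operators. *Manuscripta Mathematica*, 13:365–374, 1974.

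C. A. Desoer and H. Haneda. The measure of a matrix as a tool to analyze computer algorithms for circuit analysis. *IEEE Transactions on Circuit Theory*, 19(5):480–486, 1972.

L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai. Implicit deep learning. *SIAM Journal on Mathematics of Data Science*, 3(3):930–958, 2021.

S. Jafarpour, A. Davydov, A. V. Proskurnikov, and F. Bullo. Robust implicit networks via non-Euclidean contractions. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2106.03194.

L. Liu. Approximation of fixed points of a strictly pseudocontractive mapping. *Proceedings of the American Mathematical Society*, 125:1363–1366, 1997.

E. K. Ryu and S. Boyd. Primer on monotone operator methods. *Applied and Computational Mathematics*, 15(1):3–43, 2016.

K. P. R. Sastry and G. V. R. Babu. Approximation of fixed points of strictly pseudocontractive mappings on arbitrary closed, convex sets in a Banach space. *Proceedings of the American Mathematical Society*, 128:2907–2909, 2000.

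## A An inequality for matrix measures

**Lemma 3 (Difference of squares).** *For every norm on $\mathbb R^n$ and every $A\in\mathbb R^{n\times n}$,*
$$(1-\mu(A))\,\|I_n+A\|\le\|I_n-A^2\|.$$

*Proof.* Multiplying $(1+h)I_n=(I_n+hA)+h(I_n-A)$ by $I_n+A$ gives (1). Hence, for $h>0$,
$$\big(1+h-\|I_n+hA\|\big)\,\|I_n+A\|\le h\,\|I_n-A^2\|.$$
Divide by $h$ and let $h\to0^+$. $\square$

## B Proofs of the theorems

Throughout, $\mathsf G=\mathsf F-\mathsf I$, so that $\mathsf F_\alpha=\mathsf I+\alpha\mathsf G$ and $\operatorname{Lip}(\mathsf G)\le L$.

### B.1 Proof of Theorem 1

Condition (i) says that $\mu(D\mathsf G(x))\le-c$ for all $x$. The condition $\alpha<\bar\alpha$ can be written $\alpha L^2<c(1-\alpha L)$. Therefore $1-\alpha L>0$ and $0<\gamma(\alpha)<1$ whenever $0<\alpha<\bar\alpha$.

Regarding (i) $\Rightarrow$ (vi), Lemma 3 with $A=\alpha D\mathsf G(x)$ gives
$$(1+\alpha c)\,\|D\mathsf F_\alpha(x)\|\le1+\alpha^2L^2\qquad\text{for all }x.$$

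Regarding (vi) $\Rightarrow$ (ii), let $0<\alpha<\bar\alpha$ and $m=\operatorname{Lip}(\mathsf I+\alpha\mathsf G)$. The triangle inequality gives $m\ge1-\alpha L$, so
$$(1+\alpha c)\,m\le1+\alpha^2L^2\le1+\frac{\alpha^2L^2}{1-\alpha L}\,m.$$
This rearranges to $m\le\gamma(\alpha)$.

Regarding (ii) $\Rightarrow$ (i), we have $\|I_n+\alpha D\mathsf G(x)\|\le\gamma(\alpha)=1-c\alpha+\mathcal O(\alpha^2)$ as $\alpha\to0^+$. By the definition of $\mu$, this gives $\mu(D\mathsf G(x))\le-c$.

Regarding (iii) and (iv), the map $\mathsf F_\alpha$ is a contraction by (ii), since $\gamma(\alpha)<1$. It has the same fixed points as $\mathsf F$, and Banach's theorem provides exactly one.

Regarding (v), put $s=1-\alpha L$ and $r=\sqrt{1+1/\kappa}$. The range $0<\alpha<\bar\alpha$ becomes $r^{-2}<s<1$, and
$$\frac1{\gamma(\alpha)}=1+(1-s)\Big(r^2-\frac1s\Big)=1+(r-1)^2-\frac{(rs-1)^2}{s}.$$
This is largest exactly at $s=1/r$, which lies in the range. Thus $\alpha^*=(1-1/r)/L$ and $\gamma(\alpha^*)=1/(1+(r-1)^2)$. The stated expansions follow from
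$$1-\frac1r=\frac1{2\kappa}-\frac3{8\kappa^2}+\mathcal O(\kappa^{-3}),\qquad r-1=\frac1{2\kappa}-\frac1{8\kappa^2}+\mathcal O(\kappa^{-3}).\qquad\square$$

### B.2 Proof of Theorem 2

Fix $x,y\in X$ and put $v=x-y$ and $w=\mathsf G(x)-\mathsf G(y)$. For $t\ge0$, let
$$z_t=x+tw,\qquad g(t)=\|z_t-y\|=\|v+tw\|.$$
Then $g(\alpha)=\|\mathsf F_\alpha(x)-\mathsf F_\alpha(y)\|$.

Regarding (i′) $\Rightarrow$ (vi), let $\varphi_t$ be the functional that (i′) provides for the pair $(z_t,y)$. Since $\|x-z_t\|\le tL\|v\|$,
$$\varphi_t(w)=\varphi_t\big(\mathsf G(z_t)-\mathsf G(y)\big)+\varphi_t\big(\mathsf G(x)-\mathsf G(z_t)\big)\le-c\,g(t)+tL^2\|v\|.\tag{3}$$
Hence
$$g(\alpha)=\varphi_\alpha(v)+\alpha\varphi_\alpha(w)\le(1+\alpha^2L^2)\|v\|-\alpha c\,g(\alpha),$$
which is (vi). The deductions of (ii)–(v) from (vi) in Appendix B.1 use neither derivatives nor finite dimension, so they apply unchanged.

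Regarding (ii) $\Rightarrow$ (i′), the Hahn–Banach theorem gives a norming functional $\varphi$ for $v$. Then $\|v\|+\alpha\varphi(w)\le g(\alpha)\le\gamma(\alpha)\|v\|$. Subtracting $\|v\|$, dividing by $\alpha$ and letting $\alpha\to0^+$ yields $\varphi(w)\le-c\|v\|$, which is (i′).

Regarding (2), the function $g$ is Lipschitz and hence absolutely continuous. It dominates the affine function $\tau\mapsto\varphi_t(v+\tau w)$ and agrees with it at $\tau=t$. Thus $g'(t)=\varphi_t(w)$ at every $t>0$ where $g$ is differentiable. By (3),
$$g(\alpha)-e^{-\alpha c}\|v\|=\int_0^\alpha e^{-c(\alpha-t)}\big(g'(t)+c\,g(t)\big)\,dt\le\tfrac12\alpha^2L^2\|v\|.$$
The proofs of (vi) and (2) use $L$ only as a Lipschitz constant of $\mathsf G$, which gives the last assertion. $\square$
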